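# AN EFFICIENT ROBBINS-MONRO PROCEDURE FOR SMOOTH ROOTS OF UNKNOWN FINITE MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Venter's efficiency theorem for the root of a regression function $M$ with positive slope can be written $n^{1/2}M(\hat\theta_n)\to_{\mathcal L}N(0,\sigma^2)$. We give one procedure, in any fixed dimension, for which this limit persists when the derivative at the root is singular. The root is assumed unique, well separated, of finite order $k$ and of nonzero index. Near it $M$ must agree with a polynomial to some order $s>k$, and the errors must satisfy Venter's second moment conditions. Neither $k$ nor $s$ is known to the procedure. The convergence is uniform over families that satisfy these assumptions uniformly, and such families may contain both simple and multiple roots.

For normal errors we prove three converses. The limit is locally minimax under constant shifts of $M$. The uniform statement fails for every procedure if $s=k$. For monotone functions in a Denjoy-Carleman class on the line, the limit can be attained throughout the class exactly when the class is quasi-analytic.

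**2. Introduction.** An experimenter can observe, at any chosen $x$, a random variable $Y(x)$ with mean $M(x)$, and seeks the point $\theta$ where $M$ vanishes. The Robbins-Monro (RM) recursion [14]

$$X_{r+1}=X_r-(ar)^{-1}Y_r \tag{1}$$

has its smallest asymptotic variance when $a$ equals the slope $\alpha=M'(\theta)$; see Sacks [19]. Venter [21] replaced $a$ by a finite difference estimate of $\alpha$. The conclusion of his Theorem 3 about the root is

$$n^{1/2}(\hat\theta_n-\theta)\to_{\mathcal L}N(0,\sigma^2/\alpha^2), \tag{2}$$

where $n$ counts observations and $\sigma^2$ is the variance of $Y(\theta)$. His assumptions include a second order expansion of $M$ and known positive bounds on $\alpha$.

Lai and Robbins [10] obtained (2) with a least squares slope and only a first order expansion. Ruppert [17] and Wei [22] studied vector recursions with an estimated Jacobian. Ruppert [18] and Polyak and Juditsky [12] reached the efficient limit by averaging. All these limit laws need a nonsingular derivative.

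When the slope vanishes, (1) can converge as slowly as a power of $\log n$ [11]. Bisection does much better (Zhu, Chatterjee, Duchi and Lafferty [24]). The closest earlier work is that of Yu, Banerjee and Ritov [23]. They assume $|M(x)|\ge c|x-\theta|^k$ with $k$ unknown, a known interval containing $\theta$, and sub-Gaussian errors of known scale. They obtain an error of order $(n^{-1}\log^3n)^{1/(2k)}$. This bound needs no smoothness, but their limit law and efficiency theorem again require a positive slope.

For $\alpha\ne0$ and a consistent estimate, (2) is equivalent to

$$n^{1/2}M(\hat\theta_n)\to_{\mathcal L}N(0,\sigma^2), \tag{3}$$

in which the slope does not appear. Theorem 3 below establishes (3), and its vector form, at smooth roots of any finite order and nonzero index. For example, let $M(x)=\alpha_k(x-\theta)^k+O(|x-\theta|^s)$ with $k$ odd, $\alpha_k\ne0$ and $s>k$. Under the separation and noise conditions of Section 3,

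$$n^{1/(2k)}(\hat\theta_n-\theta)\to_{\mathcal L}(\sigma\zeta/\alpha_k)^{1/k},\qquad \zeta\sim N(0,1). \tag{4}$$

Instead of dividing by an estimated slope we invert an estimated polynomial $G$:

$$G(X_{r+1})=G(X_r)-r^{-1}Y_r. \tag{5}$$

The fit uses a vanishing fraction of the observations, so its error is in general larger than $n^{-1/2}$. However, its window is chosen from the data to be much wider than the region in which $X_r$ moves. The error is then nearly constant on that region, and a constant cancels in (5).

Feeding a local estimate of $M$ back into the recursion is Venter's idea. Local fits around a pilot estimate are used in the two-stage designs of [20] and [2]. Limits of the form (4) occur in parametric models with singular information [15]. Our lower bounds use arguments of Hájek [5], [6] and the counting idea behind lower bounds for noisy binary search [9].

**3. Conditions and preliminaries.** From now on $x$ and $Y(x)$ lie in $\mathbb R^d$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $Q(x,h)$ for the closed cube with centre $x$ and half-width $h$.

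A procedure chooses each design point $x_i$ measurably from the past, possibly with independent randomization. Given the past, the observation $Y^{(i)}$ has the law of $Y(x_i)$. Put $Z(x)=Y(x)-M(x)$, let $\Sigma(x)$ be its covariance matrix, and let

$$\Delta_n(M)=n^{-1/2}\sum_{i=1}^n\{M(x_i)-Y^{(i)}\}. \tag{6}$$

The conditions on $M$ are as follows. MII and MIII are alternatives, and the numbering differs from that of [21].

MI: $M(\theta)=0$, and $\inf\{|M(x)|:\ u\le|x-\theta|\le1/u\}>0$ for $0<u<1$.

MII: There are real numbers $s>k\ge1$, positive $\rho,c,C$, and a polynomial map $P$ of degree at most $s$, such that

$$|P(x)|\ge c|x-\theta|^k,\qquad |M(x)-P(x)|\le C|x-\theta|^s\qquad\text{on }Q(\theta,\rho),$$

and $\theta$ is a zero of $P$ of nonzero index.

MIII: $M$ is differentiable at $\theta$ with nonsingular derivative.

The index is the Brouwer degree of $P$ on a small cube about $\theta$. For $d=1$ it is nonzero exactly when $P$ changes sign. The conditions on the errors are the vector forms of Venter's.

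ZI: $\operatorname{tr}\Sigma(x)\le V<\infty$ for all $x$.

ZII: $\Sigma(x)\to\Sigma=\Sigma(\theta)$ as $x\to\theta$.

ZIII: $\lim_{R\to\infty}\lim_{u\downarrow0}\sup_{|x-\theta|\le u}E|Z(x)|^2I_{[|Z(x)|>R]}=0$.

A family of problems is called *uniform* if it satisfies MII and ZI with common $k,s,\rho,c,C,V$, if $\theta$ and the coefficients of $P$ are bounded, and if each infimum in MI is bounded away from zero over the family. When ZII and ZIII are assumed, their limits are also required to be uniform.

The letter $K$ denotes constants that may change from line to line. In a uniform family, these constants and all thresholds implicit in "for large $j$" can be taken common to the family.

Under MII we decrease $\rho$ so that $\rho\le1$ and $|M-P|\le|P|/2$ on $Q(\theta,\rho)$. Under MIII we put $k=1$ and choose $\rho$ small. In both cases, given MI,

$$K^{-1}|x-\theta|^k\le|M(x)|\le K|x-\theta|\qquad\text{on }Q(\theta,\rho). \tag{7}$$

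The *nodes of order* $j$ of $Q(\xi,h)$ are the $j^d$ points $\xi+hz$ for which every coordinate of $z$ is a zero of the Chebyshev polynomial of degree $j$.

LEMMA 1. *Any values at the nodes of order $j$ of $Q=Q(\xi,h)$ are interpolated by a unique polynomial map $R$ of degree less than $j$ in each variable. For $x,x'\in Q$,*

$$\sup_Q|R|\le j^d\max_{\rm nodes}|R|,\qquad |R(x)-R(x')|\le dj^2h^{-1}|x-x'|\sup_Q|R|.$$

PROOF. In one variable the Lebesgue constant of these nodes is at most $1+(2/\pi)\log j\le j$, and Markov's inequality gives $\sup|R'|\le j^2h^{-1}\sup|R|$; see [13]. Apply these facts to one variable at a time.

LEMMA 2. *Let $P$ and $G$ be continuous maps from a cube $Q$ to $\mathbb R^d$. Suppose that $P$ has exactly one zero in $Q$, which is interior and of nonzero index. If $|G-P|<|P|$ on the boundary, then $G$ has a zero in $Q$.*

PROOF. The linear homotopy from $P$ to $G$ has no boundary zero, so $G$ has nonzero degree ([4], Chapter 1).

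LEMMA 3. *Let the errors be $N(0,\Sigma)$ with $\Sigma$ nonsingular, and consider any procedure with $n$ observations and estimate $\tilde\theta_n$.*

(i) *If $(M_*-M)^{\mathsf T}\Sigma^{-1}(M_*-M)\le b^2/n$ everywhere, then $\Pr_{M_*}(F)\le e^{b^2/2}\Pr_M(F)^{1/2}$ for every event $F$ of the experiment.*

(ii) *If $M_*=M-n^{-1/2}t$ with $t$ constant, the likelihood ratio is $\exp\{t^{\mathsf T}\Sigma^{-1}\Delta_n(M)-t^{\mathsf T}\Sigma^{-1}t/2\}$, and $\Delta_n(M)$ is $N(t,\Sigma)$ under $M_*$.*

(iii) *Let $d=1$ and $\Sigma=1$, let $M_n$ be regression functions, and put $T_n=n^{1/2}M_n(\tilde\theta_n)$. Suppose that $T_n-t\to_{\mathcal L}N(0,1)$ under $M_n-n^{-1/2}t$ for every real $t$. Then $T_n-\Delta_n(M_n)\to0$ in probability under $M_n$.*

PROOF. The design rules cancel from the likelihood ratio, which is therefore a product of $n$ ratios of normal densities. In (i) each factor has conditional second moment at most $e^{b^2/n}$ under $M$, and the Schwarz inequality applies. Part (ii) follows by substitution.

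For (iii) we use Bickel's argument for the convolution theorem of [5]. Let $(T,\Delta)$ be a subsequential limit in law of $(T_n,\Delta_n(M_n))$ under $M_n$. By (ii) and uniform integrability,

$$Ee^{iuT+t\Delta}=\exp(-u^2/2+iut+t^2/2)$$

for real $u,t$. Both sides are entire in $t$. Taking $t=-iu$ gives $Ee^{iu(T-\Delta)}=1$, so $T=\Delta$ a.s.

**4. The procedure.** The procedure runs in epochs $j=1,2,\ldots$. In epoch $j$ put

$$N=2^j,\quad L=j^{d+3},\quad \epsilon=LN^{-1/2},\quad \lambda=\lambda_j=L^2N^{-1/2},\quad h_0=e^{-\sqrt j},\quad \tau=N^{-1/(8d)}. \tag{8}$$

We shall often use the fact that $h_0$ decreases faster than every negative power of $j$ and more slowly than every negative power of $N$. A *reading* $\bar Y(x)$ is the mean of $\lceil N/L\rceil$ new observations at $x$. Ties in minimizations are broken lexicographically.

Each epoch begins with a *calibration*, which produces a polynomial map $G$ and a cube $Q$.

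(A) At every point of $\tau^2\mathbb Z^d\cap Q(0,j)$ average $\lceil N^{2/3}\rceil$ observations. Among the points whose average has norm at most $\tau$, let $\xi$ have the least norm. If there is no such point, put $\xi=0$.

(B) Let $B$ be the matrix with columns $\{\bar Y(\xi+h_0v)-\bar Y(\xi-h_0v)\}/(2h_0)$, where $v$ runs through the coordinate vectors. If $B$ is singular or $\|B^{-1}\|>j$, go to (C). Otherwise replace $\xi$ by $\xi-B^{-1}\bar Y(\xi)$, $j$ times in succession. Return $G(x)=B(x-\xi)$ and $Q=Q(\xi,h_0)$.

(C) Start with $h=h_0$. Take readings at the nodes of order $j$ of $Q=Q(\xi,h)$, and let $G$ interpolate them. Let $\xi'$ minimize $|G|$ on $Q$, and test whether

$$S=\{x\in Q:|G(x)|\le\lambda\}\subset Q(\xi',h/L^2). \tag{9}$$

If (9) fails, or if this is the $j$th fit, return $G$ and $Q$. Otherwise repeat with $(\xi',h/2)$ in place of $(\xi,h)$.

Stage (A) uses $O(j^dN^{11/12})$ observations, and the other stages use at most $2d+j^{d+1}$ readings. By adding unused observations we give the calibration a nonrandom length, which is $O(N/j^2)$.

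The rest of the epoch consists of *steps* $r=N,\ldots,2N-1$. Let $H(y)$ minimize $|G(x)-y|$ over $x\in Q$. The point $X_N$ is inherited from the previous epoch, with $X_2=0$. If $X_N\in Q$ and $|G(X_N)|\le\lambda/8$, put $y_N=G(X_N)$. Otherwise *restart* with $y_N=0$ and $X_N=H(0)$. At step $r$ take one observation $Y_r$ at $X_r$ and put

$$y_{r+1}=y_r-r^{-1}Y_r,\qquad X_{r+1}=H(y_{r+1}). \tag{10}$$

After $n$ observations in all, $\hat\theta_n$ is the point produced by the last completed step, or $0$ if there is none. The index $r(n)$ of that step is nonrandom, and $n-r(n)=O(n/\log^2n)$.

THEOREM 1. *Assume* MI, ZI, *and* MII *or* MIII. *There are constants $\eta_j\to0$ such that, for large $j$, the following hold with probability at least $1-Kj^{-2}$, where $\mu=G(\theta)$.*

(i) *$|\mu|\le\lambda/j$, and $\{x\in Q(\theta,\rho):|M(x)|\le\lambda/4\}\subset Q\subset Q(\theta,2h_0)$.*

(ii) *$G(H(y))=y$ whenever $|y|\le\lambda/4$.*

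(iii) *If $x\in Q$ and $\min(|G(x)|,|M(x)|)\le\lambda/4$, then*

$$|M(x)-G(x)+\mu|\le\eta_j\{N^{-1/2}+|G(x)-\mu|\}. \tag{11}$$

*Under* MII *one may take $\eta_j=(8d+1)/j$.*

PROOF. Stage (A) has at most $(3j)^dN^{1/4}$ points. By Chebyshev's inequality, the probability that some average there errs by more than $\tau/2$ is at most $Kj^dN^{-1/6}$. Given the past, a reading errs by more than $\epsilon$ with probability at most $V/L$. So with probability at least $1-Kj^{-2}$ none of these errors occurs. We argue on that event and take $j$ large.

*Stage* (A). Some grid point lies within $\tau^2$ of $\theta$. By (7) its average has norm at most $K\tau^2+\tau/2\le\tau$. Hence $|\xi|\le|\theta|+1$ and $|M(\xi)|\le2\tau$. Now MI gives $|\xi-\theta|\le\rho$, and (7) gives

$$|\xi-\theta|\le K\tau^{1/k}\le h_0/L^2. \tag{12}$$

*Stage* (B). Under either MII or MIII, $M$ has a derivative $A$ at $\theta$. Put

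$$\omega=\sup_{0<|x-\theta|\le2h_0}\frac{|M(x)-A(x-\theta)|}{|x-\theta|},\qquad \kappa=(2d+1)\omega+d\epsilon/h_0.$$

Each column of $B-A$ has norm at most $2\omega+\epsilon/h_0$. Therefore $\|B-A\|\le\kappa$ and

$$|M(x)-B(x-\theta)|\le\kappa|x-\theta|\qquad\text{on }Q(\theta,2h_0). \tag{13}$$

Under MIII we have $\kappa\to0$, so $\|B^{-1}\|\le2\|A^{-1}\|\le j$ and (C) is not entered. Under MII we have $\omega\le Kh_0^{\min(1,s-1)}$, so $\kappa\le j^{-2}$. In both cases, if (C) is not entered, then $\kappa\|B^{-1}\|\le\eta_j\le\frac12$ for a sequence $\eta_j$ of the stated kind.

Suppose that (C) is not entered. By (13), one replacement $\xi\mapsto\xi^+$ satisfies

$$|\xi^+-\theta|\le\tfrac12|\xi-\theta|+j\epsilon,\qquad |B(\xi^+-\theta)|\le\tfrac12|B(\xi-\theta)|+\epsilon.$$

Thus all the iterates stay in $Q(\theta,h_0/2)$, and at the end $|\mu|\le K2^{-j}+2\epsilon\le\lambda/j$. Also $Q(\theta,h_0/2)\subset Q\subset Q(\theta,2h_0)$, which together with (7) proves (i). Part (ii) holds because $|B^{-1}y|\le j\lambda\le h_0$. Part (iii) follows from (13), since $G(x)-\mu=B(x-\theta)$.

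*Stage* (C). We may now assume MII. Let

$$W=\{x\in Q(\theta,\rho):|P(x)|\le\lambda/2\},$$

and note that $\theta\in W$. We claim that at every fit

$$W\subset Q(\xi,2h/L^2). \tag{14}$$

For the first fit this follows from (12) and $(\lambda/c)^{1/k}\le h_0/L^2$.

Suppose (14) holds at some fit. Then $W\subset Q\subset Q(\theta,2h)\subset Q(\theta,\rho)$. As $j>s$, Lemma 1 applies to $G-P$ and yields

$$\delta:=\sup_Q|G-P|\le j^d\{\epsilon+C(2h)^s\}=\lambda j^{-3}+Cj^d(2h)^s. \tag{15}$$

Put $\nu=(k+s)/2$ and distinguish two cases.

First let $h^\nu\ge\lambda$. Since $|G(\xi')|\le|G(\theta)|\le\delta$, every $x\in W\cup S\cup\{\xi'\}$ has $|P(x)|\le\lambda+2\delta\le KLh^\nu$. As $\nu>k$, it follows that

$$|x-\theta|\le h\,(KL)^{1/k}h_0^{\nu/k-1}\le h/(2L^2).$$

Hence $W\cup S\subset Q(\xi',h/L^2)$. So (9) holds, and (14) holds for $(\xi',h/2)$.

Next let $h^\nu<\lambda$. Then $h^s<\lambda^{s/\nu}$, and $s>\nu$. By (8) and (15),

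$$\sup_Q|M-P|\le C(2h)^s\le N^{-1/2}/j,\qquad \delta\le2\lambda/j^3. \tag{16}$$

In particular $W\subset S$, so (9), if it holds, implies (14) for $(\xi',h/2)$. This proves the claim.

The fit that is returned belongs to the second case, because either (9) has failed or $h^\nu\le h\le2/N<\lambda$. It therefore satisfies both (14) and (16).

Part (i) follows from $|\mu|\le\delta$ and $|P|\le2|M|$. By (14) the boundary of $Q$ does not meet $W$. On it we have $|P|>\lambda/2>\delta+|y|$ for $|y|\le\lambda/4$, so Lemma 2 applied to $G-y$ gives (ii).

A point $x$ as in (iii) lies in $W$, so $|x-\theta|\le4h/L^2$. Lemma 1 gives

$$|G(x)-P(x)-\mu|\le dj^2h^{-1}\cdot\frac{4h}{L^2}\cdot\frac{2\lambda}{j^3}=\frac{8d}{j}N^{-1/2}.$$

Adding the first bound in (16) proves (iii).

THEOREM 2. *Assume* MI, ZI, *and* MII *or* MIII. *Then $\hat\theta_n\to\theta$ a.s., and*

$$n^{1/2}M(\hat\theta_n)-\Delta_n(M)\to0\quad\text{in probability}. \tag{17}$$

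*The convergence* (17) *is uniform over every uniform family.*

PROOF. Put $Z_r=Y_r-M(X_r)$ and $U_j=\max_{N\le r<2N}|\sum_{l=N}^rZ_l|$. Doob's inequality gives $EU_j^2\le4VN$. Call epoch $j$ *good* if the conclusions of Theorem 1 hold and $U_j\le jN^{1/2}$. An epoch fails to be good with probability at most $Kj^{-2}$. In a good epoch all the $X_r$ lie in $Q(\theta,2h_0)$, so the Borel-Cantelli lemma gives a.s. convergence.

Consider a good epoch with $j$ large. For $N\le r\le2N$ put

$$T_r=(r-1)(y_r-\mu),\qquad D_r=(r-1)M(X_r),\qquad e_r=M(X_r)-y_r+\mu.$$

Here the values at $N$ are taken after any restart, and those at $2N$ before the next calibration. From (10),

$$T_{r+1}=T_N-\sum_{l=N}^r(Z_l+e_l). \tag{18}$$

We first show that the recursion stays in the range covered by Theorem 1. We have $|y_N|\le\lambda/8$. If $|y_l|\le\lambda/4$ for $N\le l\le r$, then $G(X_l)=y_l$ and (11) gives $|e_l|\le\eta_j\lambda$. Hence (18) yields

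$$|y_{r+1}-\mu|\le\frac{N-1}{r}\cdot\frac\lambda8+\frac\lambda j+jN^{-1/2}+\eta_j\lambda=\frac{N-1}{r}\cdot\frac\lambda8+o(\lambda).$$

By induction, $|y_r|\le\lambda/4$ and $|M(X_r)|\le\lambda$ for $N\le r\le2N$. Since $\lambda_j\le2^{1/2}\lambda_{j+1}$, we also get

$$|M(X_{2N})|\le\lambda_j/16+o(\lambda_j)\le\lambda_{j+1}/10.$$

Suppose that epoch $j+1$ is good as well. By Theorem 1(i) its cube contains $X_{2N}$. By (11) its polynomial has norm at most $\lambda_{j+1}/10+o(\lambda_{j+1})\le\lambda_{j+1}/8$ at that point. Thus no restart occurs between two good epochs.

We now refine the bound on $e_r$. Let $T^*=\max_{N\le r\le2N}|T_r|$ and $\Gamma=\eta_j(N^{1/2}+2T^*)$. By (11), $|e_r|\le\Gamma/N$, and so $|D_r-T_r|\le2\Gamma$. From (18),

$$T^*\le|D_N|+U_j+3\Gamma.$$

Once $\eta_j\le1/12$, this implies $T^*\le2(|D_N|+U_j+N^{1/2})$. Using (18) again, for $N\le r<2N$,

$$\Big|D_{r+1}-D_N+\sum_{l=N}^rZ_l\Big|\le5\Gamma\le25\eta_j(|D_N|+U_j+N^{1/2}). \tag{19}$$

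Let step $r$ belong to epoch $J$, and put $i=\lceil J/2\rceil$. Let $F$ be the event that epochs $i,\ldots,J$ are good, so that $\Pr(F)\ge1-K/J$. Write $a_j=E|D_{2^j}|I_F$ for $i\le j\le J$. Then $a_i\le2^i\lambda_i=i^{2d+6}2^{i/2}$. For large $J$, (19) gives

$$a_{j+1}\le1.1\,a_j+K2^{j/2}\qquad(i\le j<J).$$

Because $1.1<2^{1/2}$,

$$\sum_{j=i}^Ja_j\le K(1.1^{J-i}a_i+2^{J/2})\le K2^{J/2}.$$

On $F$ there is no restart between these epochs, so we may add the inequalities (19). We obtain

$$E\Big|rM(X_{r+1})+\sum_{l=2}^rZ_l\Big|I_F\le a_i+(2^iV)^{1/2}+K2^{J/2}\sup_{j\ge i}\eta_j=o(r^{1/2}). \tag{20}$$

Take $r=r(n)$. The $o(n)$ calibration errors occur at nonrandom times, and their sum has second moment $o(n)$. Since $r(n)/n\to1$, (17) follows. Every bound used is common to the members of a uniform family.

THEOREM 3. *Assume* MI, ZI, ZII, ZIII, *and* MII *or* MIII. *Then*

$$n^{1/2}M(\hat\theta_n)\to_{\mathcal L}N(0,\Sigma). \tag{21}$$

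*Over every uniform family, the bounded Lipschitz distance between the two laws tends to zero uniformly. In particular:*

(a) *If $A=M'(\theta)$ is nonsingular, then $n^{1/2}(\hat\theta_n-\theta)\to_{\mathcal L}N(0,A^{-1}\Sigma A^{-\mathsf T})$.*

(b) *If $d=1$ and $M(x)=\alpha_k(x-\theta)^k+O(|x-\theta|^s)$ with $k$ odd, $\alpha_k\ne0$ and $s>k$, then* (4) *holds with $\sigma^2=\Sigma$.*

PROOF. By (20) it suffices to treat $r^{-1/2}\sum_{l=2}^rZ_l$. The $Z_l$ are martingale differences with conditional covariances $\Sigma(X_l)$. By Theorem 1, $\Pr(|X_l-\theta|>u)\to0$ for each $u>0$. Hence ZI and ZII give $r^{-1}\sum_{l\le r}\Sigma(X_l)\to\Sigma$ in mean.

For $u,v>0$ we also have

$$E|Z_l|^2I_{[|Z_l|>v\sqrt r]}\le\sup_{|x-\theta|\le u}E|Z(x)|^2I_{[|Z(x)|>v\sqrt r]}+V\Pr(|X_l-\theta|>u).$$

Averaging over $l\le r$ and using ZIII gives the Lindeberg condition. A martingale array that satisfies this condition, and whose total conditional variance converges in probability to a constant, has the corresponding normal limit ([7], Corollary 3.1 and the remarks following it). Applying this to each linear functional proves (21).

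The argument remains valid when the problem varies with $n$ within a uniform family, along any subsequence on which $\Sigma$ converges. Since $\Sigma$ is bounded over the family, uniformity follows.

Finally, $\hat\theta_n\to\theta$ a.s. In case (a), $M(\hat\theta_n)=A(\hat\theta_n-\theta)+o(|\hat\theta_n-\theta|)$. In case (b), $M(\hat\theta_n)=\alpha_k(\hat\theta_n-\theta)^k(1+o(1))$. Both assertions now follow from (21).

REMARKS. Part (a) contains Venter's limit (2). It needs no bounds on the slope, no growth condition on $M$ and no second order expansion.

A positive lower bound on the slope is not needed even for uniformity. For example, with standard normal errors the functions

$$M(x)=(x-u)^3+a(x-u)-t,\qquad |u|\le1,\quad|t|\le1,\quad0\le a\le1,$$

form a uniform family, because $|M(x)|\ge|x-\theta|^3/4$ and we may take $P=M$. So (21) holds here however the slope tends to zero with $n$.

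In any dimension, MII holds if $M$ is real analytic near an isolated zero of nonzero index. Indeed, Łojasiewicz's inequality ([3], Section 6) gives $|M(x)|\ge c|x-\theta|^k$ near $\theta$ for some integer $k$. We then take $s=k+1$ and let $P$ be the Taylor polynomial of degree $k$. The index equals 1 if, for instance, $(x-\theta)^{\mathsf T}M(x)>0$ for $x\neq\theta$ near $\theta$.

The remaining theorems show in which respects Theorem 3 cannot be improved. The competing procedures, with estimates $\tilde\theta_n$, may be designed separately for each $n$.

THEOREM 4a. *Let the errors be $N(0,\Sigma)$ with $\Sigma$ nonsingular. Let $w\ge0$ be bounded, uniformly continuous and even, with convex sublevel sets. Fix $M$ and put $M_t=M-n^{-1/2}t$. For all procedures,*

$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|t|\le b}E_{M_t}w\big(n^{1/2}M_t(\tilde\theta_n)\big)\ge\int w\,dN(0,\Sigma). \tag{22}$$

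*If $M$ satisfies* MI, *and* MII *or* MIII, *then for $\hat\theta_n$ the supremum converges to the right side for every $b$.*

PROOF. Give $t$ the uniform distribution on $Q(0,b)$. By Lemma 3(ii) its posterior law is $N(\Delta_n(M),\Sigma)$ conditioned on that cube. The expected total variation distance from the unconditioned law is the probability that $t$ plus an independent $N(0,2\Sigma)$ vector falls outside the cube. This probability does not depend on $n$ and tends to zero as $b\to\infty$.

Now $n^{1/2}M_t(\tilde\theta_n)=n^{1/2}M(\tilde\theta_n)-t$. By Anderson's inequality [1], the mean of $w$ under a translate of $N(0,\Sigma)$ is at least its mean under $N(0,\Sigma)$. This proves (22).

By Lemma 3(i), the difference in (17) also tends to zero in probability under $M_t$, uniformly for $|t|\le b$. Under $M_t$ the vector $\Delta_n(M)-t$ is exactly $N(0,\Sigma)$, which gives the last assertion.

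THEOREM 4b. *Let $d=1$, let the errors be standard normal, and let $k$ be an odd positive integer. There is a family of increasing functions that meets every requirement for a uniform family except that $s=k$, and over which no procedure satisfies* (21) *uniformly.*

PROOF. Let $f(u)=(1+e^{-u})^{-1}$ and take the functions

$$M(x)=x^k+\gamma^k\phi(x/\gamma)-t,\qquad 0<\gamma\le1,\quad|t|\le1,\quad\phi\in\{0,f,f^2\}.$$

They satisfy $|\theta|\le2$ and $|M(x)|\ge|x^k-\theta^k|\ge2^{1-k}|x-\theta|^k$. Also $|M^{(k)}|/k!\le C_0$ for a common constant $C_0$.

Let $P$ be the Taylor polynomial of degree $k-1$ at $\theta$, plus $C_0(x-\theta)^k$. Its coefficients are bounded over the family. The ratio $(P(x)-M(x))/(x-\theta)^k$ lies in $[0,2C_0]$, so $P$ has the sign of $M$ and $|P|\ge|M|$. Thus the requirements hold with $s=k$.

Suppose that some procedure satisfies (21) uniformly. Take $n$ even and $\gamma=n^{-1/(2k)}$, and put

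$$M_\phi(x)=x^k+n^{-1/2}\phi(x/\gamma),\qquad u_i=x_i/\gamma,\qquad\tilde u=\tilde\theta_n/\gamma.$$

By Lemma 3(iii),

$$n^{1/2}M_\phi(\tilde\theta_n)-\Delta_n(M_\phi)\to0 \tag{23}$$

in probability under $M_\phi$. By Lemma 3(i) the same holds under $M_0$, to which all probabilities now refer.

Subtracting the case $\phi=0$ of (23) from the other two gives $\phi(\tilde u)-n^{-1}\sum\phi(u_i)\to0$ for $\phi=f$ and $\phi=f^2$. Consequently

$$n^{-1}\sum_{i=1}^n\{f(u_i)-f(\tilde u)\}^2\to0$$

in probability. Hence $f(\tilde u)-\bar f\to0$, where $\bar f=(2/n)\sum_{i\le n/2}f(u_i)$.

The case $\phi=0$ also gives $\tilde u^k-\Delta_n(M_0)\to0$. Therefore $f(\Delta_n(M_0)^{1/k})-\bar f\to0$ in probability, and by boundedness in mean square.

But $\bar f$ is determined by the first half of the experiment, while $\Delta_n(M_0)$ is the sum of an $N(0,\frac12)$ variable determined by that half and another independent of it. The expected conditional variance of $f(\Delta_n(M_0)^{1/k})$ given the first half is thus a positive number that does not depend on $n$. This is a contradiction.

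It remains to ask whether enough smoothness would make the assumption of finite order unnecessary. Let $m_0=1,m_1,m_2,\ldots$ be positive and logarithmically convex. The Denjoy-Carleman class $C\{m_p\}$ consists of the smooth functions on $\mathbb R$ with $\sup|M^{(p)}|\le K^{p+1}m_p$ for some $K$ and all $p\ge0$. It is *quasi-analytic* if no nonzero member vanishes at a point together with all its derivatives. By the Denjoy-Carleman theorem ([16], Theorem 19.11), this happens exactly when $\sum m_{p-1}/m_p=\infty$. Let $\mathcal M$ be the set of nondecreasing members with exactly one zero.

THEOREM 4c. *Let $d=1$ and let the errors be standard normal. If $\sum m_{p-1}/m_p=\infty$, then $\hat\theta_n$ satisfies* (21) *for every $M\in\mathcal M$. If $\sum m_{p-1}/m_p<\infty$, then for every procedure there is an $M\in\mathcal M$ such that $n^{1/2}|M(\tilde\theta_n)|\to\infty$ in probability along a subsequence.*

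PROOF. In the first case some derivative of $M$ at $\theta$ is nonzero. The first such derivative has odd order, since $M$ changes sign. Taylor's formula gives MII, monotonicity gives MI, and Theorem 3 applies.

For the second case we use the classical construction by infinite convolution ([8], Section 1.3). Given $a>0$, put $a_p=\min(a,m_{p-1}/m_p)$. Let $\psi$ be the distribution function of a sum of independent variables uniform on $[-a_p,a_p]$, $p\ge1$. Differentiating each of the first $p$ convolution factors once gives

$$\sup|\psi^{(p)}|\le(a_1\cdots a_p)^{-1}\le K_am_p,$$

because $a_p=m_{p-1}/m_p$ for all but finitely many $p$. The function $\psi$ rises from 0 to 1 on an interval of length $2\sum a_p$, and this length tends to zero with $a$.

Choose integers $q_i$ with $e^{2i^2}(2/q_i)^{1/2}\le2^{-i}$. Starting from $J_0=[0,1]$, divide $J_{i-1}$ into $q_i$ equal closed intervals. Choose one of them, $I_i$, uniformly at random, and let $J_i$ be its closed middle third. Let $\theta$ be the common point of these intervals.

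Adding two translates of a suitable $\psi$ and subtracting 1, we obtain a nondecreasing $\phi_i$ that equals $-1$ to the left of $I_i$, $0$ on $J_i$, and $1$ to the right of $I_i$. It satisfies $\sup|\phi_i^{(p)}|\le K_im_p$ for all $p$, with $K_i$ nonrandom.

Choose $n_i$ increasing so fast that $\beta_i=in_i^{-1/2}$ satisfies $\beta_iK_i\le2^{-i}$ and $\beta_{i+1}\le\beta_i/2$. Put $M=\sum\beta_i\phi_i$. Every term is nondecreasing and vanishes at $\theta$, so $|M|\ge\beta_i$ outside $I_i$. Also $\sup|M^{(p)}|\le m_p$. Hence $M\in\mathcal M$.

The partial sum $M_{i-1}=\sum_{l<i}\beta_l\phi_l$ differs from $M$ by at most $2in_i^{-1/2}$. By Lemma 3(i),

$$\Pr\nolimits_M(\tilde\theta_{n_i}\in I_i)\le e^{2i^2}\Pr\nolimits_{M_{i-1}}(\tilde\theta_{n_i}\in I_i)^{1/2}.$$

The function $M_{i-1}$ does not depend on the choice of $I_i$, and a point lies in at most two of the $q_i$ candidates. By Jensen's inequality the right side therefore has mean at most $2^{-i}$. So for some choice of the intervals the left side is summable in $i$. For that choice $\Pr_M(n_i^{1/2}|M(\tilde\theta_{n_i})|\ge i)\to1$.

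**5. Concluding remarks.**

1. The procedure gives confidence sets without an estimate of the multiplicity. Let $G$ and $Q$ be those of the last completed step. Under the conditions of Theorem 3, (11) and (21) show that $n^{1/2}\{G(\hat\theta_n)-G(\theta)\}\to_{\mathcal L}N(0,\Sigma)$. Suppose $\Sigma$ is nonsingular. Then the set
$$\{x\in Q:\ n\,(G(x)-G(\hat\theta_n))^{\mathsf T}\Sigma^{-1}(G(x)-G(\hat\theta_n))\le z\}$$
covers $\theta$ with limiting probability $\Pr(\chi_d^2\le z)$. Any consistent estimate may replace $\Sigma$.

2. The condition on the index cannot simply be omitted. For $M(x)=x^2$ the residual is never negative, so (21) is impossible when $\Sigma>0$.

3. Efficiency here means optimality of the residual $M(\hat\theta_n)$ when constant shifts of $M$ are admitted, as in Theorem 4a. A shift generally turns a multiple root into a simple one. We claim no optimality for the smaller model in which the root is known to be exactly multiple.

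4. Corners, jumps and crossings such as $\operatorname{sgn}(x)|x|^{3/2}$ satisfy neither MII nor MIII; rates for them are given in [23]. We have also not sought a counterpart of Venter's limit law for the slope estimate.

5. The quantities in (8) were chosen to keep the proofs short under a variance assumption alone. They are not recommendations for moderate sample sizes, and we have not studied the cost of computing $H$.
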